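\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\bf Complete Path Planning with $n+1$ Moves\\ on a Lattice of Subexponential Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The planner of Zhai, Egerstedt and Zhou grows a tree in $\R^n$ with the $2n$ coordinate moves. It finds a path whenever one with Euclidean clearance $L$ exists, provided that its step is below $2L/\sqrt n$. Its grid then has roughly $2.066^n$ points per ball of radius $L$. We ask whether this exponential redundancy is the price of having few moves, and show that it is not. In every dimension there are $n+1$ moves that give the same guarantee and generate a lattice with only $\exp(O(n^{1/3}\log n))$ points per ball on average. No smaller number of moves can be complete, and the density is optimal on the exponential scale. The moves come from a randomized construction. The improvement is asymptotic in $n$ and concerns completeness, not path length. We do not show that the exponent $1/3$ is optimal.
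\end{abstract}

\section{Introduction}
A lattice planner fixes a finite set of displacement vectors, called moves, and searches the configurations that they reach from the start. It is complete for clearance $L$ if it succeeds whenever an obstacle-free tube of radius $L$ joins the start to the target. Two numbers determine the size of its graph. One is the number of moves, since each vertex needs a collision test per move. The other is the density $\Theta$, the average number of lattice points in a ball of radius $L$, which governs how many vertices it takes to fill a dead end.

Zhai, Egerstedt and Zhou \cite{ZEZ} keep the first number small. Their planner for unknown environments uses the moves $\pm le_1,\dots,\pm le_n$. They prove completeness for $l<2L/\sqrt n$ from a descent lemma: at each point of a sphere of radius $L$, some move leads into the open ball \cite[Theorem 2.1 and Lemma 6.3]{ZEZ}. At the limiting step size the density is $(\pi e/2)^{n/2+o(n)}$, or roughly $2.066^n$.

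Work on deterministic sampling concentrates on the second number. Guarantees based on dispersion and on nets are given in \cite{JIP,TSP,JPBK}. Panasoff and Solovey \cite{PS} use the lattice $A_n^*$, whose covering density is roughly $1.193^n$. Far thinner lattice coverings exist, with density $n(\log n)^{O(1)}$ \cite{Rogers,GLPS}, and the preprint \cite{OAI} states a bound $O(n\log n)$. However, the guarantees in \cite{TSP,JPBK,PS} join all pairs of points within at least twice the covering radius $\mu$. Every coset of $2\Lambda$ in a lattice $\Lambda$ has a vector of length at most $2\mu$, so this rule needs at least $2^n-1$ moves. Small sets of moves that preserve distances in a given lattice are studied in \cite{BS}.

Each of these completeness guarantees thus uses exponentially many edges per clearance ball, because of either the density or the degree. We ask whether the trade-off is real: \emph{how thin can the lattice be if the planner has only as many moves as in \cite{ZEZ}, or fewer?} We have not found this question in the literature. For Euclidean clearance our answer is as follows.
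\begin{enumerate}
\item There is a complete set of $n+1$ moves with $\Theta\le\exp(O(n^{1/3}\log n))$. The number of edges per ball obeys the same bound. So does a symmetric set of $2n$ moves, which differs from that of \cite{ZEZ} only in the choice of basis.
\item Every complete set has at least $n+1$ moves and $\Theta\ge1$. Hence the least number of moves and the least growth rate $\Theta^{1/n}\to1$ are attained together.
\item A descent lemma cannot prove this. Among bases that satisfy one, the orthogonal basis of \cite{ZEZ} is already the thinnest.
\end{enumerate}
Unlike \cite{TSP,PS}, we give no guarantee that the path is nearly shortest.

Our lattice has the property that two nearly closest points to any given point can be transformed into one another a few coordinates at a time, while staying nearly closest. It is a real-valued version of a tail-biting convolutional code \cite{MW}. The use of convolutional codes for quantization and covering is classical \cite{VO,CFR}. To pass from most points to all points we add random dimensions, following Rogers \cite{Rogers}, and analyze them with the exponential potential of \cite{GHSZ}. What has to be added to these ideas is connectivity: a covering puts a lattice point in every ball, whereas we need a walk with prescribed steps in every tube.

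Section \ref{sec:alg} describes the planner and the moves and states the theorems. Section \ref{sec:ex} gives explicit examples, and Section \ref{sec:descent} treats the descent lemma. The main proofs are in Section \ref{sec:proofs}.

\section{Algorithm}\label{sec:alg}
Let $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B(x,L)$ for the open ball, and $B_L=B(0,L)$. A \emph{move set} is a finite set $D\subset\R^n$ that generates a full-rank lattice $\Lambda$. A \emph{$D$-walk} is a polygonal path whose steps belong to $D$. We do not assume that $D=-D$.

We call $D$ \emph{$L$-complete} if, for every continuous $\gamma:[0,1]\to\R^n$, some $D$-walk starts at $\gamma(0)$, stays in the tube $\bigcup_tB(\gamma(t),L)$, and ends in $B(\gamma(1),L)$. As in \cite{ZEZ}, one more straight segment then reaches the target. The \emph{density} is
\[
\Theta(D,L)=\vol B_L/\det\Lambda .
\]
Scaling $D$ and $L$ together changes neither completeness nor density.

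\begin{proposition}\label{prop:lower}
If $D$ is $L$-complete, then $|D|\ge n+1$ and $\Lambda+B_L=\R^n$. In particular $\Theta(D,L)\ge1$.
\end{proposition}
\begin{proof}
Take $\gamma(0)=0$. As $\gamma(1)$ is arbitrary, the endpoints of $D$-walks from $0$ come within $L$ of every point. This gives the covering. It also shows that $D$ lies in no closed half-space bounded by a hyperplane through $0$, whereas any $n$ vectors do.
\end{proof}

\subsection{The planner}
Let $\Omega\subset\R^n$ be bounded, and treat its complement as a known obstacle. The robot can move in any direction and detects an obstacle before hitting it. Given the start $x_s$ and the target $x_t$, it repeats the following round.
\begin{enumerate}
\item \textbf{Graph generating.} Begin with the tree $\{x_s\}$. Repeatedly expand the unexpanded vertex $v$ closest to $x_t$. If $\|v-x_t\|<L$ and $[v,x_t]$ is not known to be blocked, attach $x_t$ and go to step 2. Otherwise attach each new point $v+d$, $d\in D$, for which $[v,v+d]$ is not known to be blocked. Report failure if no unexpanded vertex remains.
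\item \textbf{Path finding.} Take the tree path from $x_s$ to $x_t$.
\item \textbf{Environment updating.} Follow the path. If one of its edges is found to be blocked, record this and retrace the way to $x_s$.
\end{enumerate}
This is the planner of \cite{ZEZ} with general moves, except that the root stays at $x_s$, where the clearance is assumed.

\subsection{From a basis to $n+1$ moves}
Given a lattice basis $b_1,\dots,b_n$, put
\begin{equation}\label{eq:moves}
D^\pm=\{\pm b_1,\dots,\pm b_n\},\qquad
D^\circ=\{b_1,\ b_2-b_1,\ \dots,\ b_n-b_{n-1},\ -b_n\}.
\end{equation}
The two sets generate the same lattice. A $D^\pm$-walk is called a \emph{basis walk}. We say that the basis \emph{tracks with radius $L$} if every continuous $\gamma$ with $\gamma(0)=0$ admits a basis walk from $0$ to a point of $B(\gamma(1),L)$ such that, for each vertex $P$ of the walk,
\begin{equation}\label{eq:track}
\{P,P+b_1,\dots,P+b_n\}\subset B(\gamma(t),L)\quad\text{for some }t .
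\end{equation}

\begin{proposition}\label{prop:cycle}
If a basis tracks with radius $L$, then $D^\pm$ and $D^\circ$ are $L$-complete.
\end{proposition}
\begin{proof}
Each edge of the basis walk has endpoints $P$ and $P+b_i$, in one order or the other. The closed walk $P\to P+b_1\to\dots\to P+b_n\to P$ uses the moves $D^\circ$ and visits both endpoints, so it leads from either one to the other. By \eqref{eq:track} and convexity, this closed walk and the edge both lie in the tube.
\end{proof}

\subsection{Choosing the basis}\label{sec:basis}
Let $n$ be large, and set
\[
h=\lfloor n^{1/3}\rfloor,\quad q=5\sqrt{\ln n},\quad k=n^2,\quad M=n^{15},\quad r=\lceil7\log_2n\rceil,\quad N=n-r .
\]
Divide the first $N$ coordinates into $h$ consecutive \emph{blocks}, and each block into $h$ consecutive \emph{groups}, so that every group $j$ has size $n_j\in[h/2,2h]$. Order the groups of each block cyclically, and let $j^-$ and $j^+$ be the predecessor and successor of $j$. Write the coordinates of group $j$ as $(s_j,w_j)\in\R\times\R^{n_j-1}$, and call $s_j$ its \emph{pivot}. Define $\eta_j$ by
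\begin{equation}\label{eq:eta}
\eta_jq^{n_j-1}=(2\pi e)^{n_j/2}M^{-1/h}.
\end{equation}

Choose all $u_j,v_j\in[0,q)^{n_j-1}$ independently and uniformly. The \emph{core lattice} $\Lambda_0\subset\R^N$ consists of the points satisfying
\[
s_j=\eta_ja_j,\qquad w_j\in a_ju_j+a_{j^-}v_j+q\Z^{n_j-1}\qquad\text{for all }j,
\]
for some integer vector $a=(a_j)$, the \emph{label} of the point. It has a basis formed by $qe_i$ for each non-pivot coordinate $i$, and by one vector $g_j$ for each group. The only nonzero parts of $g_j$ are $s_j=\eta_j$, $w_j=u_j$ and $w_{j^+}=v_{j^+}$.

Finally choose $t_1,\dots,t_r$ independently and uniformly in the Voronoi cell of $\Lambda_0$. Our basis of $\R^N\times\R^r$ consists of the core basis, padded with zeros, and the $r$ \emph{short vectors} $(t_i,e_i)/k$.

\subsection{Convergence and complexity}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $n\ge2$ and $L>0$, there is a basis of $\R^n$ for which the $n+1$ moves $D^\circ$ and the $2n$ moves $D^\pm$ are both $L$-complete, and
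\[
\Theta(D^\circ,L)=\Theta(D^\pm,L)\le\exp\big(Cn^{1/3}\ln n\big).
\]
After scaling, the basis of Section \ref{sec:basis} has this property with probability tending to $1$ as $n\to\infty$.
\end{theorem}

The basis is chosen once and serves all environments, so the planner itself is deterministic.

\begin{theorem}\label{thm:planner}
Run the planner with the moves $D^\circ$ of Theorem \ref{thm:main}, and put
\[
V=\exp\big(Cn^{1/3}\ln n\big)\,\frac{\vol(\Omega+B_L)}{\vol B_L}.
\]
The planner stops after at most $(n+2)V+1$ rounds. Together these use at most $V$ distinct lattice vertices and $(n+2)V$ distinct edges. It reaches $x_t$ if some path from $x_s$ to $x_t$ has an obstacle-free tube of radius $L$ inside $\Omega$.
\end{theorem}

\begin{remark}
Let $\Omega=[0,1]^n$ and $L<1/2$. A vertex set that comes within $L$ of every target in $[L,1-L]^n$ has at least $(1-2L)^n/\vol B_L$ points. Also $\vol(\Omega+B_L)\le(1+2L)^n$. If $L\to0$ as $n\to\infty$, then $V$ is therefore within a factor $e^{o(n)}$ of the smallest such set, lattice or not.
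\end{remark}

\section{Explicit Examples}\label{sec:ex}
Product lattices show the mechanism in its simplest form. Only one factor needs to be in transit at a time, so the cost of a transit is paid once and not once per factor.

\begin{proposition}\label{prop:ex}
\textup{(a)} The basis $le_1,\dots,le_n$ tracks with radius $L$ if $l<2L/\sqrt{n+8}$.

\textup{(b)} Fix a lattice $\Gamma\subset\R^m$ with covering radius $\mu$, and a basis of it. There is a constant $C_\Gamma$ such that, whenever $m$ divides $n$, the product basis of $\Gamma^{n/m}$ tracks with radius $(n\mu^2/m+C_\Gamma)^{1/2}$.
\end{proposition}
\begin{proof}
Let $S(t)$ be the set of lattice points closest to $\gamma(t)$. For $t'$ near $t$ we have $S(t')\subset S(t)$. Since $[0,1]$ is connected, there is a finite sequence from $0$ to a point of $S(1)$ in which any two consecutive terms lie in a common $S(t)$. Each $S(t)$ is a product set, so we may arrange that consecutive terms differ in only one factor.

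In (a) this sequence is a basis walk. For $P\in S(t)$ we have $\|\gamma(t)-P\|_\infty\le l/2$, and hence $\|\gamma(t)-P-le_i\|^2\le(n+8)l^2/4$.

In (b) each difference is one of the finitely many vectors of $\Gamma$ with length at most $2\mu$. Fix a basis walk in $\Gamma$ for each of them, and substitute these walks. Every point in \eqref{eq:track} then differs from a point of some $S(t)$ in at most two factors, by an amount independent of $n$. The other factors contribute at most $\mu^2$ each to the squared distance.
\end{proof}

By (a), the grid of \cite{ZEZ} can be searched with $n+1$ moves at the cost of a factor below $e^4$ in density. Since $\vol B_1\le(2\pi e/n)^{n/2}$, part (b) gives $n+1$ moves with
\[
\Theta=O(\theta^n),\qquad \theta=\frac{\mu\sqrt{2\pi e/m}}{(\det\Gamma)^{1/m}} .
\]
The lattice $E_8$ and the Leech lattice have determinant $1$ and covering radii $1$ and $\sqrt2$ \cite{CS}. They give $\theta\approx1.461$ and $\theta\approx1.193$. The second value already matches the growth rate of $A_n^*$.

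\section{Relation to the Descent Lemma}\label{sec:descent}
Say that $D$ has the \emph{descent property} if for each $z$ with $\|z\|=L$ there is $d\in D$ with $\|z+d\|<L$. This is the property used in \cite{ZEZ}. For large $n$ the moves of Theorem \ref{thm:main} cannot have it.

\begin{proposition}
Let $D$ have the descent property. If $D=D^\pm$ for some basis, then $\det\Lambda\le(2L/\sqrt n)^n$. If $|D|=n+1$, then $\det\Lambda\le(2L)^n/n!$, and so $\Theta(D,L)\ge n^{n/2}e^{-O(n)}$.
\end{proposition}
\begin{proof}
The polyhedron $\Pi=\{z:\|z+d\|\ge\|z\|\text{ for all }d\in D\}$ contains the Voronoi cell, so $\det\Lambda\le\vol\Pi$. It is convex, contains $0$ and misses the sphere of radius $L$. Thus $\Pi\subset B_L$.

In the first case $\Pi$ is a parallelepiped with vertices $\sum_i\pm p_i$. Averaging the squared norm over the signs gives $\sum\|p_i\|^2\le L^2$. The Hadamard and AM--GM inequalities then give $\vol\Pi\le2^n\prod\|p_i\|\le(2L/\sqrt n)^n$. In the second case $\Pi$ is a simplex with edges of length at most $2L$, and Hadamard's inequality applies again.
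\end{proof}

The planner does not need this property, because it explores every reachable vertex before giving up.

\section{Convergence Analysis}\label{sec:proofs}
In the lemmas below $n$ exceeds an absolute constant, which we do not try to optimize. By \eqref{eq:eta} and $\sqrt{2\pi e}<5$,
\begin{equation}\label{eq:small}
\eta:=\max_j\eta_j\le q(\ln n)^{-h/4}\le e^{-20h}.
\end{equation}
For all values of the $u_j$ and $v_j$, the box $F=\prod_j\big([0,\eta_j)\times[0,q)^{n_j-1}\big)$ is a fundamental domain of $\Lambda_0$: reduce the pivots first and then the other coordinates. Its diameter is at most $q\sqrt N\le n$. The full lattice $\Lambda$ has
\begin{equation}\label{eq:det}
\det\Lambda=k^{-r}\det\Lambda_0=k^{-r}(2\pi e)^{N/2}M^{-h}.
\end{equation}
Core basis vectors have squared length at most $4hq^2$. Since $\|t_i\|\le q\sqrt N$, the short vectors have length at most $1/n$. Put
\[
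\delta(x)=\dist(x,\Lambda_0),\qquad\rho=\sqrt{N+h},\qquad\kappa=13hq^2 .
\]

\subsection{The core lattice}
We first show that nearly closest points are joined by a walk that stays nearly closest (Lemma \ref{lem:splice}), and then that most points are within $\rho$ of $\Lambda_0$ (Lemma \ref{lem:cover}).

\begin{lemma}\label{lem:splice}
Let the $u_j,v_j$ be arbitrary and let $x\in\R^N$. Any two points $y,y'\in\Lambda_0$ at squared distance at most $\delta(x)^2+1$ from $x$ are joined by a basis walk in $\Lambda_0$ whose vertices are at squared distance at most $\delta(x)^2+\kappa$ from $x$.
\end{lemma}
\begin{proof}
Call a lattice point \emph{reduced} if it is closest to $x$ among the points with its label. With the label fixed, the squared distance is a sum of convex functions of the separate non-pivot coordinates. So steps $\pm qe_i$ lead from any point to any reduced point with the same label, without ever increasing the distance. A reduced point with label $a$ has squared distance
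\[
f(a)=\sum_j\big(s_j(x)-\eta_ja_j\big)^2+\sum_j\psi_j(a_{j^-},a_j),\qquad 0\le\psi_j\le W:=hq^2/2,
\]
where $\psi_j$ is the squared distance from $w_j(x)-a_ju_j-a_{j^-}v_j$ to $q\Z^{n_j-1}$.

Let $a,a'$ be the labels of $y,y'$. Let $a^m$ agree with $a'$ on the first $m$ groups and with $a$ on the others, and let $\tilde a^m$ make the opposite choices. This cut separates $j$ from $j^-$ for at most two groups $j$. Apart from these $\psi_j$, all terms cancel when we compare the two pairs of labels. Therefore
\[
f(a^m)+f(\tilde a^m)\le f(a)+f(a')+4W .
\]
As $f(\tilde a^m)\ge\delta(x)^2$, we get $f(a^m)\le\delta(x)^2+2+4W$.

Pass from $a^m$ to $a^{m+1}$ by changing the one entry concerned monotonically, in unit steps. Its pivot term is convex, so it never exceeds the larger of its two end values. Only two of the terms $\psi_j$ vary. Hence $f\le\delta(x)^2+2+6W$ at every label visited.

To carry out a unit change of label, add $\pm g_j$ to a reduced point. At most $4h$ non-pivot coordinates change, and they end within $3q/2$ of those of $x$. The remaining non-pivot coordinates are still optimal. The squared distance thus exceeds $f$ of the new label by at most $9hq^2=18W$. Now reduce the point and continue. At the two ends, connect $y$ and $y'$ to reduced points as above. The excess over $\delta(x)^2$ is never more than $2+24W\le\kappa$.
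\end{proof}

Consider one block, of dimension $\nu\in[h^2/2,2h^2]$. An \emph{arc} $I$ is a nonempty set of cyclically consecutive groups in it. Let $n_I$ be the number of coordinates in $I$, and $z_I$ the restriction of $z\in\R^\nu$ to them. Define
\begin{align*}
G_0&=\{z:\ \|z\|^2\le\nu,\ \ \|z\|_\infty\le0.45q,\ \ \|z_I\|^2\le n_I+29h\text{ for all arcs }I\},\\
G&=\{z:\ \|z\|^2\le\nu+1,\ \ \|z\|_\infty<q/2,\ \ \|z_I\|^2\le n_I+30h\text{ for all arcs }I\}.
\end{align*}
By \eqref{eq:small}, changing each pivot of a point of $G_0$ by at most $\eta$ gives a point of $G$.

\begin{lemma}\label{lem:vol}
$\vol G_0\ge(2\pi e)^{\nu/2}/(4\sqrt\nu)$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a standard Gaussian vector in $\R^\nu$. By Kolmogorov's maximal inequality, with probability at least $7/8$ all partial sums of the $\zeta_i^2-1$ have absolute value at most $4\sqrt\nu$. With probability at least $1-2/n$ we have $\|\zeta\|_\infty\le2\sqrt{\ln n}=0.4q$.

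Suppose that both events occur. Every arc is an interval of coordinates or the complement of one, so $\|\zeta_I\|^2\le n_I+12\sqrt\nu$. Also $\nu/\|\zeta\|^2\le1+5/\sqrt\nu$. The point $z=\sqrt\nu\,\zeta/\|\zeta\|$ therefore has $\|z\|_\infty\le0.45q$ and
\[
\|z_I\|^2\le n_I+17\sqrt\nu+60\le n_I+29h .
\]
Hence $[0,z]\subset G_0$. It follows that $G_0$ contains at least half of the ball of radius $\sqrt\nu$, whose volume is $(1+o(1))(2\pi e)^{\nu/2}/\sqrt{\pi\nu}$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\varepsilon$ be the fraction of the torus $\R^N/\Lambda_0$ occupied by $A=\{x:\delta(x)>\rho\}$. Then $\E\varepsilon\le8n^{-14}$.
\end{lemma}
\begin{proof}
Take $x$ uniform in $F$, independently of the $u_j,v_j$, and condition on its pivots. We work in one block. For $a\in\Z^h$ let $z(a)=x-y$, where $y$ is the point with label $a$ for which the non-pivot coordinates of $x-y$ lie in $[-q/2,q/2)$. The pivots of $z(a)$ are fixed. Its other coordinates are uniform and independent of the $u_j,v_j$.

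Let $Y$ be the number of labels with $z(a)\in G$. As $a$ varies, the pivots of $z(a)$ run through a grid with spacings $\eta_j$. The section of $G$ at a corner of a grid cell contains every section of $G_0$ over that cell. Thus \eqref{eq:eta} and Lemma \ref{lem:vol} give
\begin{equation}\label{eq:first}
\E Y\ge\frac{\vol G_0}{\prod_j\eta_jq^{n_j-1}}\ge\frac M{4\sqrt\nu}.
\end{equation}

For two labels $a,a'$, call group $j$ \emph{active} if $a_j\ne a'_j$ or $a_{j^-}\ne a'_{j^-}$. Modulo $q$, the non-pivot part of $z(a')-z(a)$ in group $j$ is
\[
(a_j-a'_j)u_j+(a_{j^-}-a'_{j^-})v_j .
\]
So, given $z(a)$, the non-pivot parts of $z(a')$ in the active groups are independent and uniform. If all groups are active, then $z(a)$ and $z(a')$ are independent, and the pair contributes nothing to the variance of $Y$.

Otherwise the active groups form a family of disjoint maximal arcs. We have $a'_j=a_j$ outside these arcs. We also have $a'_j=a_j$ at the last group of each arc, because its successor is inactive. Fix $a$, the value of $z(a)$ and the family of arcs. We bound the sum of $\Pr(z(a')\in G\mid z(a))$ over the corresponding $a'$ by using
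\[
\mathbf 1_G(z)\le\prod_I\exp\big((n_I+30h-\|z_I\|^2)/2\big).
\]
In a non-pivot coordinate, $e^{-z_i^2/2}$ has mean at most $\sqrt{2\pi}/q$. For a pivot whose label entry may vary,
\[
\sum_{m\in\Z}e^{-(s-\eta_jm)^2/2}\le\frac{\sqrt{2\pi}}{\eta_j}+1\le(1+\eta)\frac{\sqrt{2\pi}}{\eta_j}.
\]
The last pivot of an arc contributes a single term, which is at most $1\le\eta\sqrt{2\pi}/\eta_j$. The sum is therefore bounded by a product over the arcs, in which arc $I$ contributes at most
\[
\eta\,e^{15h}(1+\eta)^h\prod_{j\in I}\frac{(2\pi e)^{n_j/2}}{\eta_jq^{n_j-1}}\le2\eta\,e^{15h}M\le h^{-3}.
\]
There are at most $h^2$ arcs. Summing over all families, including the empty one that corresponds to $a'=a$, gives at most $(1+h^{-3})^{h^2}\le2$. Hence $\operatorname{Var}Y\le2\E Y$.

Chebyshev's inequality and \eqref{eq:first} now give $\Pr(Y=0)\le8\sqrt\nu/M$. If $Y>0$ in all $h$ blocks, then $\delta(x)^2\le N+h$. A union bound over the blocks yields $\E\varepsilon\le8n/M$.
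\end{proof}

\subsection{Avoiding the uncovered set}
A curve may pass through the exceptional set $A$. The short vectors let the robot shift the core lattice in small steps, and so move $A$ out of the way.

For $c\in\Z^r$ write $Tc=\sum_ic_it_i$. The lattice $\Lambda$ is the union of the \emph{layers}
\[
\Lambda[c]=\{(y+Tc/k,\ c/k):y\in\Lambda_0\}.
\]
For $X=(x,\xi)\in\R^N\times\R^r$ let $Q(X)=\lfloor k\xi\rfloor+\{0,\dots,2k-1\}^r$, with the floor taken in each coordinate. Call $c\in Q(X)$ \emph{good for $X$} if $\delta(x-Tc/k)\le\rho+1/n$. In that case
\begin{equation}\label{eq:R}
\dist(X,\Lambda[c])^2=\delta(x-Tc/k)^2+\|\xi-c/k\|^2\le R^2:=N+h+1+4r .
\end{equation}
Two indices are adjacent if they differ by a coordinate unit vector.

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[\textup{(a)}] For every $X$, all but a fraction $n^{-5}$ of $Q(X)$ is good for $X$.
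\item[\textup{(b)}] Paths of indices good for $X=0$ join the index $0$ to at least three quarters of the slice $S=\{c\in Q(0):c_1=k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z_i(x)$ count the $\sigma\in\{0,1\}^i$ with $x-\sum_{j\le i}\sigma_jt_j\in A$, and let $\Phi_i$ be the mean of $2^{Z_i}$ over the torus. Then $\Phi_0=1+\varepsilon$ and $Z_{i+1}(x)=Z_i(x)+Z_i(x-t_{i+1})$. Since $t_{i+1}$ is uniform on the torus,
\[
\E(\Phi_{i+1}\mid\Lambda_0,t_1,\dots,t_i)=\Phi_i^2 .
\]
Put $\Psi_i=\min(\Phi_i-1,1)$. If $\Phi_i\le2$ then $\Phi_i^2-1\le3\Psi_i$, and otherwise $\Psi_{i+1}\le1=\Psi_i$. Thus $\E\Psi_{i+1}\le3\E\Psi_i$. As $3^r\le n^{12}$, Lemma \ref{lem:cover} gives
\[
\Pr(\Phi_r\ge2)\le3^r\E\varepsilon\le8n^{-2}.
\]

Suppose that $\Phi_r<2$. Take any $x$, and let $m$ be the number of $\sigma\in\{0,1\}^r$ with $\delta(x-T\sigma)>\rho+1/n$. Since $\delta$ is $1$-Lipschitz, $Z_r\ge m$ throughout $x+n^{-2}F$. This set occupies a fraction $n^{-2N}$ of the torus. So $2^mn^{-2N}<2$, which implies $m\le n^2$. The box $Q(X)$ is partitioned into sets of the form $c+k\{0,1\}^r$. Each has $2^r\ge n^7$ elements, of which at most $n^2$ fail to be good.

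(b) For a fixed $c\in S$, the point $-Tc/k$ equals $-t_1$ plus a vector that is independent of $t_1$ given $\Lambda_0$. It therefore lies in $A$ with probability $\E\varepsilon$. Join $ke_1$ to each element of $S$ by a fixed path in $S$ with at most $2kr$ vertices. By Markov's inequality, with probability at least $1-8kr\E\varepsilon=1-o(1)$, at least three quarters of these paths have $-Tc/k\notin A$ at every vertex $c$.

In this event $-t_1\notin A$. Because $t_1$ lies in the Voronoi cell, $\|t_1\|=\delta(-t_1)\le\rho$. Hence $\delta(-jt_1/k)\le\rho$ for $0\le j\le k$, and the indices $0,e_1,\dots,ke_1$ are good as well.
\end{proof}

\begin{lemma}\label{lem:giant}
Assume \textup{(a)} and \textup{(b)} of Lemma \ref{lem:good}. For every $X$, the indices good for $X$ have a unique largest component $K(X)$. Moreover $0\in K(0)$, and $K(X)\cap K(X')\ne\emptyset$ whenever $\|X-X'\|\le1/k$.
\end{lemma}
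\begin{proof}
Pick $c,c'\in Q(X)$ independently and uniformly, and go from $c$ to $c'$ by correcting the coordinates in order. The $i$th leg lies on a line of $Q(X)$ in direction $e_i$, and this line is uniformly distributed among such lines. By (a), it contains an index that is not good with probability at most $2kn^{-5}$. So $c$ and $c'$ lie in the same good component with probability at least $1-2rn^{-3}$. Some component $K(X)$ must then occupy at least this fraction of $Q(X)$.

By (b), the component of $0$ occupies a fraction at least $3/(8k)>2rn^{-3}$ of $Q(0)$, so it is $K(0)$. If $\|X-X'\|\le1/k$, the boxes $Q(X)$ and $Q(X')$ are shifted by at most one in each coordinate. They share a fraction at least $1-r/(2k)$ of their points. This exceeds $4rn^{-3}$, so the two components meet.
\end{proof}

\subsection{Proofs of the main theorems}
\begin{proof}[Proof of Theorem \ref{thm:main}]
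Any bounded range of $n$ is covered by Propositions \ref{prop:cycle} and \ref{prop:ex}(a), after enlarging $C$. Let $n$ be large, and fix a basis satisfying Lemma \ref{lem:good}. By scaling and Proposition \ref{prop:cycle}, it suffices to show that it tracks with the radius $L$ given by
\[
L^2=R^2+4\kappa,
\]
and to bound the density. Note that $L\le2\sqrt n$.

Let $\gamma(0)=0$. Choose finitely many points along $\gamma$, from $\gamma(0)$ to $\gamma(1)$, with consecutive distances at most $1/k$. By Lemma \ref{lem:giant}, there is a finite sequence of pairs $(X_i,c_i)$ with the following properties. Each $X_i$ lies on $\gamma$, and $c_i$ is good for $X_i$. The first pair is $(0,0)$, and the last has $X_i=\gamma(1)$. At each step, either $c_i$ stays fixed and $X_i$ moves by at most $1/k$, or $X_i$ stays fixed and $c_i$ moves to an adjacent index.

Let $P_i$ be a point of $\Lambda[c_i]$ closest to $X_i$, so that $P_0=0$. If $c_{i+1}=c_i$, put $P_i'=P_i$. Otherwise let $P'_i\in\Lambda[c_{i+1}]$ be obtained from $P_i$ by adding or subtracting the appropriate short vector. In both cases a translation of length at most $1/n$ takes $\Lambda[c_i]-X_i$ to $\Lambda[c_{i+1}]-X_{i+1}$, and takes $P_i-X_i$ to $P'_i-X_{i+1}$. Hence, by \eqref{eq:R},
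\[
\|X_{i+1}-P'_i\|^2\le\big(\dist(X_{i+1},\Lambda[c_{i+1}])+2/n\big)^2\le\dist(X_{i+1},\Lambda[c_{i+1}])^2+1 .
\]
A layer is a translate of $\Lambda_0$ on which the last $r$ coordinates are constant. So Lemma \ref{lem:splice} joins $P'_i$ to $P_{i+1}$ within $\Lambda[c_{i+1}]$.

Concatenating these pieces gives a basis walk from $0$ to a point within $R<L$ of $\gamma(1)$. For each of its vertices $P$ there is a point $X$ on $\gamma$ such that
\[
\|X-P\|^2\le\Delta^2+\kappa,\qquad \Delta\le R,
\]
where $\Delta$ is the distance from $X$ to the layer of $P$. If $b$ is a core basis vector, then $P-b$ lies in the same layer, so $\|X-P+b\|\ge\Delta$. The parallelogram law gives
\[
\|X-P-b\|^2=2\|X-P\|^2+2\|b\|^2-\|X-P+b\|^2\le\Delta^2+2\kappa+8hq^2<L^2 .
\]
If $b$ is a short vector, then $\|X-P-b\|^2\le R^2+\kappa+1<L^2$. This proves \eqref{eq:track}.

Integrating the Gaussian density over $B_L$ shows that $\vol B_L\le(2\pi)^{n/2}e^{L^2/2}$. With \eqref{eq:det} we obtain
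\[
\ln\Theta\le\frac{L^2-N}2+\frac r2\ln(2\pi)+h\ln M+r\ln k .
\]
Here $L^2-N=h+1+4r+1300\,h\ln n$ and $r=O(\ln n)$. The right side is therefore $O(n^{1/3}\ln n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planner}]
All vertices other than $x_t$ lie in $(x_s+\Lambda)\cap\Omega$. By Proposition \ref{prop:lower}, their Voronoi cells lie in $\Omega+B_L$. Their number is thus at most $\vol(\Omega+B_L)/\det\Lambda\le V$. Each has $n+1$ outgoing lattice edges and at most one edge to $x_t$. Every round but the last discovers that one of these edges is blocked, and that edge is never used again. This bounds the number of rounds.

If an obstacle-free tube exists, Theorem \ref{thm:main} gives a $D^\circ$-walk in it, followed by a free segment to $x_t$. None of these edges is ever recorded as blocked. So the search never reports failure, and the last round ends at $x_t$.
\end{proof}

\section{Conclusion}
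Having few moves does not force a complete lattice planner to oversample exponentially. For Euclidean clearance, the minimum of $n+1$ moves is compatible with $\exp(O(n^{1/3}\log n))$ lattice points per clearance ball, against roughly $2.066^n$ for the coordinate moves. The constants in the proof are large, and we claim no gain in the dimensions of the experiments in \cite{ZEZ}. The walks constructed may also be much longer than the curves they follow.

Two questions remain open. The first is the exact order of the best density with $n+1$ moves. Our exponent balances the number of blocks against the size of a group, whereas the best lower bound we know is the bound of order $n$ that holds for all sphere coverings \cite{CoxFR}. The second is whether the same density can be reached with walks that are longer than the curve by only a polynomial factor in $n$.

\end{document}
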